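\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{assumption}{\textbf{Assumption}}

\newcommand{\bs}{\boldsymbol}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\hx}{\hat{\boldsymbol{x}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Convergence Proof for Generalized Multi-cluster Games under Partial-decision Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-cluster game, teams of cooperating agents compete for shared resources, and each agent estimates the decisions of rival teams over a network.
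Chen and Yi proposed a distributed forward-backward-forward algorithm for such games.
Their main theorem asserts that, once the communication strength reaches a threshold, the iterates are Fej\'er monotone and converge to the variational generalized Nash equilibrium.
We give a short, self-contained proof.
It rests on the observation that the gradient error caused by estimation is a Lipschitz map that vanishes at consensus.
This gives strict restricted monotonicity in one estimate, and one descent inequality then both identifies the fixed points and proves convergence.
One constant in the statement has to be corrected.
The printed threshold uses a sum of two spectral gaps where the gap of the whole network is needed, and a three-agent example shows that the theorem is false with this sum.
We prove the corrected theorem under the same assumptions and step-sizes, and for a strictly larger range of communication strengths.
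\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompetition} in engineering networks often takes place between groups, such as energy subnets whose members sell power on a common market.
Multi-cluster games describe this situation: the agents of a cluster minimize their total cost, and the clusters play a non-cooperative game \cite{ye2018}, \cite{mengli}.
When shared constraints couple the clusters, one usually looks for a variational generalized Nash equilibrium (v-GNE) \cite{zeng}, \cite{chen}.

Yi and Pavel \cite{yi} computed v-GNEs in a distributed way by operator splitting.
Under partial-decision information the gradients are evaluated at local estimates, and the resulting operator need not be monotone.
Gadjov and Pavel \cite{gadjov} showed that a strong consensus term restores monotonicity relative to the equilibrium; see also \cite{tatarenko}.
The standard form of this restricted monotonicity is due to Pavel \cite[Lemma 3]{pavel}.
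It is used with the same constant in \cite[Lemma 4]{bianchi} and, recently, in \cite[Lemma 6]{meng}.

The forward-backward-forward (FBF) method and its descent inequality are due to Tseng \cite{tseng}.
V\~u \cite{vu} gave a variable-metric version, and Franci, Staudigl and Grammatico \cite{franci} applied a preconditioned version to generalized games.
It is also known that FBF tolerates weaker conditions than monotonicity, because the iterates are only compared with solutions \cite{bot}, \cite{chorobura}.

Chen and Yi \cite{chen} combined these ideas for multi-cluster games.
Their convergence theorem \cite[Th.~3]{chen} is reached through a theorem on fixed points, a theorem describing all zeros of the splitting, a version of Pavel's lemma, and two lemmas on maximal monotonicity and Lipschitz continuity.
We give a shorter route, with three contributions.
\begin{enumerate}
\item We simplify the proof of restricted monotonicity.
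The usual argument applies strong monotonicity at the \emph{average of the estimates} and has to bound three error terms.
We apply it at the \emph{actual decisions}, which leaves one error term.
The threshold improves as a result, also for ordinary games with one agent per cluster.
\item We remove the separate analysis of the operators and their zeros.
Our estimate is strict even at the usual threshold, where the usual bound degenerates.
Hence it is enough to construct one zero: the descent inequality describes all the others and proves convergence.
\item We correct the threshold of \cite{chen}.
As printed, it contains an invalid lower bound for the spectral gap of the network.
We show that both Fej\'er monotonicity and convergence can then fail, so the literal statement cannot be proved.
With the true gap in its place, we obtain every conclusion of the theorem.
\end{enumerate}
The descent computation below is Tseng's, and the construction of one zero follows \cite{yi}, \cite{pavel}.
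Comparing estimates with actual decisions is familiar from leader-following schemes such as \cite{ye2017}.
What we add is to bound the resulting gradient error directly by the distance to consensus, and to use the strictness so gained.

Section \ref{sec:game} sets up the game and Section \ref{sec:alg} recalls the algorithm.
Section \ref{sec:conv} gives its operator form and the convergence theorem.
Section \ref{sec:ex} presents the counterexample, and Section \ref{sec:end} concludes.
The deferred proofs are in Appendix \ref{app}.

\textbf{Notations}.
We mostly keep the symbols of \cite{chen}.
The Euclidean and spectral norms are written $\|\cdot\|$.
For $\Psi\succ0$, let $\langle u,v\rangle_\Psi=\langle\Psi u,v\rangle$, with norm $\|\cdot\|_\Psi$.
We write $col$ for stacking, $diag$ for a block diagonal matrix, $\one_n$ for the all-ones vector, and $s_2$ for the second smallest eigenvalue of a symmetric matrix.
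A convex set $C$ has relative interior $\mathrm{ri}\,C$ and normal cone $N_C$.
The sets of zeros and fixed points of an operator are $zer$ and $fix$, and $J_{\cB}=(\mathrm{Id}+\cB)^{-1}$.
If $h$ is proper, lower semi-continuous and convex, then $\partial h$ is monotone, and $\mathrm{Prox}_h=J_{\partial h}$ is everywhere defined, single-valued and $1$-Lipschitz \cite{bauschke}.
A sequence is Fej\'er monotone with respect to a set if its distance to each point of the set is nonincreasing.

\section{GAME FORMULATION}\label{sec:game}
We recall the model of \cite{chen}, with the same numbering of the assumptions.

\subsection{Multi-cluster Games with Full-decision Information}
There are $m\ge2$ clusters.
Cluster $j$ has $n_j$ agents, the first of which is its leader, and its $i$-th agent chooses $x^j_i\in\RR^{q_j}$.
Put $n=\sum_jn_j$, $q=\sum_jn_jq_j$, $x^j=col((x^j_i)_i)$ and $\bx=col((x^j)_j)\in\RR^q$.
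Given the decisions $\bx^{-j}$ of the other clusters, the cost of cluster $j$ is
\[
\theta^j(x^j,\bx^{-j})=f^j(x^j,\bx^{-j})+\sum_{i}h^j_i(x^j_i),\quad f^j=\sum_if^j_i .
\]
\begin{assumption}\label{as1}
Every $f^j_i(\cdot,\bx^{-j})$ is convex and of class $C^1$.
Every $h^j_i$ is convex and lower semi-continuous, with nonempty compact domain $\Omega^j_i$.
\end{assumption}

Leader $j$ holds $A^j\in\RR^{w\times q_j}$ and $b^j\in\RR^w$.
With $\bs A\bx=\sum_jA^jx^j_1$, $b=\sum_jb^j$ and $\Omega=\prod_{j,i}\Omega^j_i$, the feasible set is
\[
\cK=\{\bx\in\Omega\mid \bs A\bx\le b,\ x^j_1=\dots=x^j_{n_j}\text{ for all }j\}.
\]
A point of $\cK$ is a generalized Nash equilibrium (GNE) if no cluster can lower its cost by a unilateral move within $\cK$.
\begin{assumption}\label{as2}
Slater's constraint qualification holds.
We need it only in the form $\cK\cap\mathrm{ri}\,\Omega\neq\emptyset$.
\end{assumption}

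Cluster $j$ communicates over a graph $\cG^j$ with weights $w^j_{i,\xi}$ and Laplacian $L^j$.
The leaders communicate over a graph $\cG_L$ with weights $w^{j,l}$ and Laplacian $L^0_m$.
\begin{assumption}\label{as3}
Each of the graphs $\cG^1,\dots,\cG^m,\cG_L$ is undirected and connected.
\end{assumption}

Let $L=diag((L^j)_j)$ and $\bs L=diag((L^j\otimes I_{q_j})_j)$.
The equalities in $\cK$ then read $\bs L\bx=0$.
The union $\cG$ of all these graphs is a connected graph on the $n$ agents.
Its Laplacian is
\[
L_{\cG}=L+\hat L^0_m,
\]
where $\hat L^0_m$ is $L^0_m$ padded with zeros at the non-leaders.

Define $F(\bx)=col((\nabla_{x^j}f^j(x^j,\bx^{-j}))_j)$ and $H(\bx)=\prod_{j,i}\partial h^j_i(x^j_i)$.
A v-GNE is a point $\bx^*\in\cK$ such that, for some $v\in H(\bx^*)$,
\begin{equation}\label{vi}
\langle F(\bx^*)+v,\bx-\bx^*\rangle\ge0\qquad\forall\bx\in\cK .
\end{equation}
\begin{assumption}\label{as4}
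The map $F$ is $\kappa_0$-Lipschitz, and there is $\eta>0$ with $\langle F(\bx)-F(\by),\bx-\by\rangle\ge\eta\|\bx-\by\|^2$ for all $\bx,\by\in\RR^q$.
\end{assumption}
\begin{assumption}\label{as5}
A v-GNE exists.
\end{assumption}

The Karush-Kuhn-Tucker (KKT) conditions are standard; we derive them for completeness.
\begin{lemma}\label{lem:kkt}
Under Assumptions \ref{as1}--\ref{as3}, every v-GNE $\bx^*$ is a GNE, and there are $\bs\lambda^*\in\RR^q$ and $\mu^*\in\RR^w_+$ with
\begin{equation}\label{kkt}
\begin{aligned}
&0\in F(\bx^*)+H(\bx^*)+\bs L\bs\lambda^*+\bs A^T\mu^*,\\
&\bs A\bx^*-b\in N_{\RR^w_+}(\mu^*),\qquad \bs L\bx^*=0 .
\end{aligned}
\end{equation}
\end{lemma}

\textit{Proof}:
Block $j$ of $F(\bx^*)+v$ is a subgradient of $\theta^j(\cdot,\bx^{-j*})$ at $x^{j*}$.
Varying only that block in (\ref{vi}) shows that $\bx^*$ is a GNE.

If finitely many polyhedra and the relative interior of a convex set have a common point, then the normal cone of the intersection of these sets is the sum of their normal cones \cite[Cor.~23.8.1]{rockafellar}.
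Apply this to $\mathrm{Null}(\bs L)$, the $w$ inequality constraints and $\Omega$.
Then (\ref{vi}) gives
\[
-F(\bx^*)-v=u+\bs L\bs\lambda^*+\bs A^T\mu^*
\]
with $u\in N_\Omega(\bx^*)$, $\mu^*\ge0$ and $\langle\mu^*,\bs A\bx^*-b\rangle=0$.
Finally $v+u\in H(\bx^*)$, because $\Omega^j_i$ is the domain of $h^j_i$.
\hfill$\blacksquare$

\subsection{Multi-cluster Games with Partial-decision Information}
Agent $i$ of cluster $j$ stores a copy $\hx^j_i\in\RR^q$ of the whole profile.
Its own block of this copy, selected by a matrix $R^j_i$, is its actual decision $x^j_i$.
With $\hx=col((\hx^j_i)_{j,i})$ and $R=diag((R^j_i)_{j,i})$, we have $\bx=R\hx$.
The agent uses the gradient
\[
\tilde v^j_i=\nabla_{x^j_i}f^j(x^j,\hx^{j,-j}_i),
\]
where $x^j$ is known within the cluster and $\hx^{j,-j}_i$ is the agent's copy of $\bx^{-j}$.
Put $\bs F(\hx)=col((\tilde v^j_i)_{j,i})$.
\begin{assumption}\label{as6}
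The map $\bs F$ is $\kappa$-Lipschitz, with $\kappa>0$.
\end{assumption}

For every $\by\in\RR^q$, the definitions give
\begin{equation}\label{basic}
RR^T=I_q,\quad R(\one_n\otimes\by)=\by,\quad \bs F(\one_n\otimes\by)=F(\by).
\end{equation}
The symmetric matrix $\bs L_{\cG}=L_{\cG}\otimes I_q$ has the consensus subspace $\bs E=\{\one_n\otimes\by\mid\by\in\RR^q\}$ as its null space, and
\begin{equation}\label{gap}
\langle\bs L_{\cG}\hx,\hx\rangle\ge s_2(L_{\cG})\,\mathrm{dist}(\hx,\bs E)^2 .
\end{equation}
The constant $s_2(L_{\cG})>0$ in (\ref{gap}) is the best possible.

\section{DISTRIBUTED ALGORITHM}\label{sec:alg}
Besides $\hx^j_i$, each agent keeps a multiplier $\lambda^j_i\in\RR^{q_j}$.
Each leader also keeps a multiplier $\mu^j\in\RR^w$ and an auxiliary variable $z^j\in\RR^w$.
Let $c>0$ be the communication strength, and let $\iota_i$ be $1$ for $i=1$ and $0$ otherwise.
The agents compute the directions
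\begin{align*}
\Delta\hx^j_i={}&(R^j_i)^T\Big(\tilde v^j_i+\iota_i(A^j)^T\mu^j+\sum_\xi w^j_{i,\xi}(\lambda^j_i-\lambda^j_\xi)\Big)\\
&+c\sum_\xi w^j_{i,\xi}(\hx^j_i-\hx^j_\xi)+c\,\iota_i\sum_lw^{j,l}(\hx^j_1-\hx^l_1),\\
\Delta z^j={}&\sum_lw^{j,l}(\mu^j-\mu^l),\\
\Delta\lambda^j_i={}&-\sum_\xi w^j_{i,\xi}(x^j_i-x^j_\xi),\\
\Delta\mu^j={}&b^j-A^jx^j_1-\sum_lw^{j,l}(z^j-z^l).
\end{align*}
These four variables have positive step-sizes $\rho^j_i,\sigma^j,\tau^j_i,\nu^j$, respectively.
In Algorithm \ref{alg}, $u$ stands for any of the variables and $\gamma_u$ for its step-size.

\begin{algorithm}[!htbp]
\caption{The distributed FBF iteration of \cite{chen}}\label{alg}
\textbf{Initialization}: choose every $u[0]$ arbitrarily.

\textbf{Iteration} $k\to k'$: compute $u[k]-\gamma_u\Delta u[k]$ for every $u$.
Apply $\mathrm{Prox}_{\rho^j_ih^j_i}$ to the block $x^j_i$ of $\hx^j_i$, and project $\mu^j$ onto $\RR^w_+$.
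Call the result $u[k']$.

\textbf{Iteration} $k'\to k+1$: for every $u$, set
\[
u[k+1]=u[k']+\gamma_u(\Delta u[k]-\Delta u[k']).
\]
\end{algorithm}

\textit{Remark}:
Algorithm \ref{alg} is the operator iteration analyzed in the proof of \cite[Th.~3]{chen}, written agent by agent.
The agent-level formulas printed there depart from that iteration in two places.
The sign of the $A^j$ term in \cite[(24)]{chen} disagrees with the compact form in the same paper.
Also, the copies of team-mates' decisions are identified with the true values, which removes a consensus term.
Section \ref{sec:ex} shows that, with this identification, the Fej\'er assertion can fail however large $c$ is.
We therefore read the theorem as its proof does, and make no convergence claim for that variant.

\section{ALGORITHM DEVELOPMENT AND CONVERGENCE ANALYSIS}\label{sec:conv}
\subsection{Algorithm Development}
Stack the variables as $\varpi=col(\hx,\bs z,\bs\lambda,\bs\mu)$.
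Put $\bs b=col((b^j)_j)$, $\bs L^0_m=L^0_m\otimes I_w$ and $\bs\Lambda\bx=col((A^jx^j_1)_j)$, so that $\bs\Lambda^T(\one_m\otimes\mu)=\bs A^T\mu$.
With
\[
G(\hx)=R^T\bs F(\hx)+c\bs L_{\cG}\hx,
\]
the stacked directions are
\begin{equation}\label{opA}
\cA\varpi=
\begin{bmatrix}G(\hx)\\0\\0\\\bs b\end{bmatrix}+
\begin{bmatrix}
R^T(\bs L\bs\lambda+\bs\Lambda^T\bs\mu)\\
\bs L^0_m\bs\mu\\
-\bs LR\hx\\
-\bs\Lambda R\hx-\bs L^0_m\bs z
\end{bmatrix}.
\end{equation}
The second summand is $\Phi\varpi$ for a skew-symmetric matrix $\Phi$.
Let $\ell_{\cA}$ be any Lipschitz constant of $\cA$, for instance $\kappa+c\|L_{\cG}\|+\|\Phi\|$.
Let $\Psi^{-1}$ be the diagonal matrix of step-sizes.
\begin{assumption}\label{as7}
All step-sizes lie in $(0,1/\ell_{\cA})$, that is, $\beta:=\ell_{\cA}\|\Psi^{-1}\|<1$.
\end{assumption}

The operator
\[
\cB\varpi=R^TH(R\hx)\times\{0\}\times\{0\}\times N_{\RR^{wm}_+}(\bs\mu)
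\]
is a product of subdifferentials acting on disjoint blocks of coordinates.
Hence it is monotone, and $J_{\Psi^{-1}\cB}$ is the continuous map made of the proximal steps and projections in Algorithm \ref{alg}.
The algorithm is thus $\varpi[k+1]=\cT\varpi[k]$, where
\begin{align}
\varpi'&=J_{\Psi^{-1}\cB}(\varpi-\Psi^{-1}\cA\varpi),\label{half}\\
\cT\varpi&=\varpi'+\Psi^{-1}(\cA\varpi-\cA\varpi').\label{full}
\end{align}
The map $\varpi\mapsto\varpi'$ is continuous.
By the definition of the resolvent, $\varpi'=\varpi$ if and only if $\varpi\in zer(\cA+\cB)$.

\subsection{Convergence Analysis}
Our condition on the communication strength is
\begin{equation}\label{c0}
c>c_0:=\frac{(\kappa+\kappa_0)^2}{4\eta\,s_2(L_{\cG})}.
\end{equation}
It is used only in the following lemma.

\begin{lemma}\label{lem:mon}
Let Assumptions \ref{as3}, \ref{as4}, \ref{as6} and (\ref{c0}) hold.
For all $\hx\in\RR^{nq}$ and $\by\in\RR^q$,
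\[
Q(\hx,\by):=\langle G(\hx)-G(\one_n\otimes\by),\hx-\one_n\otimes\by\rangle\ge0,
\]
with equality only if $\hx=\one_n\otimes\by$.
\end{lemma}

\textit{Proof}: Given in Appendix \ref{app}.\hfill$\blacksquare$

\begin{theorem}\label{thm}
Let Assumptions \ref{as1}--\ref{as7} and (\ref{c0}) hold.
\begin{enumerate}
\item The v-GNE $\bx^*$ is unique.
The sets $fix(\cT)$ and $zer(\cA+\cB)$ are equal and nonempty, and each of their points has $\hx=\one_n\otimes\bx^*$.
\item From any initial point, the sequence $\{\varpi[k]\}$ of Algorithm \ref{alg} is Fej\'er monotone in $\|\cdot\|_\Psi$ with respect to $fix(\cT)$, and converges to a point of $zer(\cA+\cB)$.
\end{enumerate}
In particular $\hx^j_i[k]\to\bx^*$ for every agent, so each decision and each estimate converges to the corresponding component of the v-GNE.
\end{theorem}

\textit{Proof}: Given in Appendix \ref{app}.\hfill$\blacksquare$

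\textit{Remark}:
The limit also supplies KKT multipliers.
The second row of $0\in\cA\varpi+\cB\varpi$ gives $\bs\mu=\one_m\otimes\mu$.
Multiplying the first row by $R$ and summing the blocks of the last row then gives (\ref{kkt}).

\textit{Remark}:
The hypothesis of \cite[Th.~3]{chen} is $c\ge c_{\min}(s)$, where
\begin{equation}\label{cmin}
c_{\min}(s)=\frac1s\Big(\frac{(\kappa+\kappa_0)^2}{4\eta}+\kappa\Big)
\end{equation}
and $s$ is the constant used there in inequality (\ref{gap}).
The valid constants are $0<s\le s_2(L_{\cG})$, and $c_{\min}(s)>c_0$ for each of them.
Theorem \ref{thm} therefore covers the whole range $c\ge c_{\min}(s)$, including its endpoint, for every valid $s$.
The printed choice is $s=s_2(L)+s_2(L^0_m)$.
It is valid when all clusters are single agents, but not in general: as the weights inside a larger cluster tend to zero, so does $s_2(L_{\cG})$, while $s_2(L^0_m)$ stays fixed.

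\section{Application to a Three-agent Game}\label{sec:ex}
This section shows that the printed constant must be changed.
It plays no part in the proof of Theorem \ref{thm}.

Take three agents with scalar decisions $x_1,x_2,x_3$.
The first cluster consists of leader $1$ and agent $2$, and the second of leader $3$.
Their smooth costs are
\[
\tfrac12x_1^2,\qquad \tfrac12x_2^2+4x_2x_3,\qquad \tfrac12x_3^2-4x_2x_3 .
\]
Each $h^j_i$ is $0$ on $[-1,1]$ and $+\infty$ elsewhere, and $A^j=0$, $b^j=1$.
Write $\hat x_{ir}$ for agent $i$'s copy of $x_r$.
Then
\begin{align*}
F(\bx)&=col(x_1,\ x_2+4x_3,\ x_3-4x_2),\\
\bs F(\hx)&=col(\hat x_{11},\ \hat x_{22}+4\hat x_{23},\ \hat x_{33}-4\hat x_{32}).
\end{align*}
Give the edge $\{1,2\}$ weight $\varepsilon>0$ and the leader edge $\{1,3\}$ weight $11\varepsilon$.
Assumptions \ref{as1}--\ref{as6} hold with $\eta=1$, $\kappa=\kappa_0=\sqrt{17}$ and $\bx^*=0$, and $\varpi=0$ is a fixed point of $\cT$.
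The choice $c=1/\varepsilon$ meets the printed threshold, since
\[
c\,\big(s_2(L)+s_2(L^0_m)\big)\ge22>17+\sqrt{17}.
\]
Let all step-sizes equal $\gamma$, so that $\|\cdot\|_\Psi$ is a multiple of $\|\cdot\|$.
Assumption \ref{as7} holds for small $\gamma$.

\begin{proposition}\label{prop}
There is $\varepsilon>0$ such that, for $c=1/\varepsilon$ and all sufficiently small $\gamma$, the following hold.
\begin{enumerate}
\item Some sequence of Algorithm \ref{alg} is not Fej\'er monotone with respect to $fix(\cT)$.
\item For almost every initial point, the sequence does not converge to a zero of $\cA+\cB$ with $\hx=\one_n\otimes\bx^*$.
\end{enumerate}
\end{proposition}

\textit{Proof}: Given in Appendix \ref{app}.\hfill$\blacksquare$

\textit{Remark}:
Consider, in the same game, the variant mentioned in Section \ref{sec:alg}, which keeps $\hat x_{12}=\hat x_{22}$ and $\hat x_{21}=\hat x_{11}$ at all times.
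Start from $\hat x_{12}=\hat x_{22}=1/2$ and $\hat x_{32}=1/4$, with all other variables zero.
Up to $O(\gamma^2)$, one iteration lowers the first two entries by $\gamma/2$ and raises the third by $11c\varepsilon\gamma/4$.
Thus $\|\varpi\|^2$ changes by $(11c\varepsilon/8-1)\gamma+O(\gamma^2)$.
For every $c\ge1/\varepsilon$ this is positive when $\gamma$ is small, so no threshold makes that variant Fej\'er monotone.

\section{Conclusion}\label{sec:end}
The convergence of the FBF algorithm for multi-cluster games follows from one bound on the gradient error and one descent inequality.
The threshold on the communication strength has to reflect the connectivity of the whole network, but it does not need the additive term $\kappa$ in (\ref{cmin}).
Lemma \ref{lem:mon} does not use the cluster structure, so the same simplification is available for ordinary games under partial-decision information.

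\appendices
\section{Proofs}\label{app}

\textbf{Proof of Lemma \ref{lem:mon}}:
Let $\bx=R\hx$, $a=\|\bx-\by\|$ and $d=\mathrm{dist}(\hx,\bs E)$.
By (\ref{basic}), the map $\bs F-F\circ R$ is $(\kappa+\kappa_0)$-Lipschitz and vanishes on $\bs E$.
Hence $\|\bs F(\hx)-F(\bx)\|\le(\kappa+\kappa_0)d$.
Strong monotonicity of $F$ and (\ref{gap}) now give
\begin{align*}
Q(\hx,\by)&=\langle\bs F(\hx)-F(\by),\bx-\by\rangle+c\langle\bs L_{\cG}\hx,\hx\rangle\\
&\ge\eta a^2-(\kappa+\kappa_0)ad+c\,s_2(L_{\cG})d^2 .
\end{align*}
By (\ref{c0}), the last expression is positive unless $a=d=0$.
In that case $\hx=\one_n\otimes\bx=\one_n\otimes\by$.
\hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{thm}}:
Fix a v-GNE $\bx^*$.
Let $Z$ be the set of zeros of $\cA+\cB$ whose first block is $\one_n\otimes\bx^*$.

\textit{Step 1: $Z$ is nonempty.}
Take $\bs\lambda^*,\mu^*$ from Lemma \ref{lem:kkt} and put $r=(b-\bs A\bx^*)/m$.
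The $m$ blocks of $\bs b-\bs\Lambda\bx^*-\one_m\otimes r$ sum to zero.
Since $\cG_L$ is connected, this vector equals $\bs L^0_m\bs z^*$ for some $\bs z^*$.
At $\varpi^*=col(\one_n\otimes\bx^*,\bs z^*,\bs\lambda^*,\one_m\otimes\mu^*)$, formula (\ref{opA}) gives
\[
\cA\varpi^*=col\big(R^T(F(\bx^*)+\bs L\bs\lambda^*+\bs A^T\mu^*),0,0,\one_m\otimes r\big).
\]
This lies in $-\cB\varpi^*$ by (\ref{kkt}), so $\varpi^*\in Z$.

\textit{Step 2: the descent inequality.}
Let $\varpi^*\in Z$ and $\varpi$ be arbitrary, and let $\hx'$ be the first block of $\varpi'$.
By (\ref{half}) and (\ref{full}), $\Psi(\varpi-\cT\varpi)-\cA\varpi'\in\cB\varpi'$.
Also $-\cA\varpi^*\in\cB\varpi^*$.
As $\cB$ is monotone and $\Phi$ is skew-symmetric,
\begin{align*}
\langle\varpi-\cT\varpi,\varpi'-\varpi^*\rangle_\Psi
&\ge\langle\cA\varpi'-\cA\varpi^*,\varpi'-\varpi^*\rangle\\
&=Q(\hx',\bx^*).
\end{align*}
Moreover, (\ref{full}) gives
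\[
\|\cT\varpi-\varpi'\|_\Psi\le\|\Psi^{-1}\|^{1/2}\ell_{\cA}\|\varpi-\varpi'\|\le\beta\|\varpi-\varpi'\|_\Psi .
\]
Expanding both squares about $\varpi'$, we obtain
\begin{align}
&\|\varpi-\varpi^*\|_\Psi^2-\|\cT\varpi-\varpi^*\|_\Psi^2\nonumber\\
&\quad=\|\varpi-\varpi'\|_\Psi^2-\|\cT\varpi-\varpi'\|_\Psi^2\nonumber\\
&\qquad\quad+2\langle\varpi-\cT\varpi,\varpi'-\varpi^*\rangle_\Psi\nonumber\\
&\quad\ge(1-\beta^2)\|\varpi-\varpi'\|_\Psi^2+2Q(\hx',\bx^*).\label{descent}
\end{align}
Both terms in the last line are nonnegative, by Assumption \ref{as7} and Lemma \ref{lem:mon}.

\textit{Step 3: the two assertions.}
If $\cT\varpi=\varpi$, both terms vanish.
Then $\varpi'=\varpi$ and $\hx'=\one_n\otimes\bx^*$, so $\varpi\in Z$.
Every zero is a fixed point by (\ref{full}), and therefore
\[
Z\subset zer(\cA+\cB)\subset fix(\cT)\subset Z .
\]
In particular $Z$ does not depend on the choice of $\bx^*$, so $\bx^*$ is unique.
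This proves 1).

By (\ref{descent}), $\{\varpi[k]\}$ is Fej\'er monotone with respect to $Z$.
It is thus bounded and has a cluster point $\bar\varpi$.
Summing (\ref{descent}) over $k$ shows that $\varpi[k]-\varpi[k']\to0$.
By continuity $\bar\varpi'=\bar\varpi$, so $\bar\varpi\in Z$.
The sequence $\|\varpi[k]-\bar\varpi\|_\Psi$ is then nonincreasing and has a subsequence tending to zero.
Hence $\varpi[k]\to\bar\varpi$, which proves 2).
\hfill$\blacksquare$

\medskip
\textbf{Proof of Proposition \ref{prop}}:
Since $A^j=0$, the block $\zeta=col(\hx,\bs\lambda)$ evolves independently of $(\bs z,\bs\mu)$, and the latter stays at zero if it starts there.
We therefore regard $\cT$ as a map of $\zeta$.
On this block $\cA$ acts as a matrix $M$.
Wherever the projection onto $[-1,1]^3$ is inactive, $\cT$ equals $N=I-\gamma M+\gamma^2M^2$.

1) Let all copies of $x_2$ equal $1/2$, let $\hat x_{23}=-1$, and let all other variables be zero.
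Then $\langle M\zeta,\zeta\rangle=\frac12(\frac12-4)+1=-\frac34$.
For small $\gamma$ the projection is inactive, and
\[
\|\cT\zeta\|^2=\|\zeta\|^2+\tfrac32\gamma+O(\gamma^2)>\|\zeta\|^2 .
\]

2) We first show that $N$ is unstable.
The matrix
\[
K=cL_{\cG}=\begin{bmatrix}12&-1&-11\\-1&1&0\\-11&0&11\end{bmatrix}
\]
does not depend on $\varepsilon$, while the entries of $M$ coupling $\hx$ and $\bs\lambda$ are $O(\varepsilon)$.
As $\varepsilon\to0$, $M$ therefore tends to a block diagonal matrix.
Its block on the copies of $x_2$ and $x_3$ is
\[
M_0=\begin{bmatrix}K+e_2e_2^T&4e_2e_2^T\\-4e_3e_3^T&K+e_3e_3^T\end{bmatrix},
\]
where $e_2,e_3$ are standard basis vectors of $\RR^3$.
For $r=2,3$, the symmetric matrix $D_r=tI+K+e_re_r^T$ has $(2,3)$ cofactor $11$.
Taking a Schur complement gives
\begin{align*}
&\det(tI+M_0)=\det D_2\det D_3+16\cdot11^2\\
&=(t^3+25t^2+56t+11)(t^3+25t^2+46t+11)+1936 .
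\end{align*}
The coefficients of $1,t,t^2,t^3$ are
\[
a_0=2057,\quad a_1=1122,\quad a_2=3126,\quad a_3=2572 .
\]
If no root had positive real part, we would have $a_1a_2\ge a_0a_3$.
This is the second Routh--Hurwitz inequality for the reversed polynomial \cite[Ch.~XV]{gantmacher}, extended to the closed half-plane by continuity.
Here $a_1a_2=3507372<5290604=a_0a_3$, so $M_0$ has an eigenvalue with negative real part.
Fix $\varepsilon>0$ so small that $M$ also has such an eigenvalue $\alpha$.
For small $\gamma$, the eigenvalue $1-\gamma\alpha+\gamma^2\alpha^2$ of $N$ has modulus greater than $1$.
The vectors with bounded forward $N$-orbit then form a proper subspace $V$.

It remains to account for the projection.
The map $\cT$ has finitely many affine pieces, with linear parts
\[
N_S=\gamma M+(I-\gamma M)P_S(I-\gamma M),
\]
where $S$ is the set of decisions clipped by the projection and $P_S$ sets these coordinates to zero.
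The rows of $N_S$ in $S$ are $O(\gamma)$, its $S\times S$ block is $\gamma M_{SS}+O(\gamma^2)$, and its other rows are those of $I$ up to $O(\gamma)$.
Thus $\det N_S=\gamma^{|S|}(\det M_{SS}+O(\gamma))$.
Since $M_{SS}$ is a principal submatrix of $diag(13,2,12)$, every $N_S$ is invertible for small $\gamma$.
Preimages of null sets under $\cT$ are consequently null.

Suppose $\varpi[k]$ converges to a zero with $\hx=0$.
Then $\varpi[k']$ has the same limit, so the projection is eventually inactive and $\zeta[k]\in V$ for some $k$.
Hence $\zeta[0]$ lies in the null set $\bigcup_{k\ge0}\cT^{-k}(V)$.
\hfill$\blacksquare$

\end{document}
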